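# Sharp Complexity Bounds for Safeguarded Guaranteed Descent Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

Liu and Huang obtained $\lim g_k=0$ for a family of guaranteed descent conjugate gradient methods by bounding a denominator below by $\epsilon\|d_{k-1}\|$. This paper determines how the number of iterations needed to reach $\|g_k\|\le\eta$ depends on this safeguard. We consider functions with Lipschitz gradient and bounded initial gap, Wolfe steps with Armijo constant at most $1/2$, and small $\eta$. The worst case has exact order $\eta^{-2}+(\epsilon\eta)^{-2}$ for the general family, $\eta^{-2}+(\epsilon\eta)^{-1}$ for its three Polak–Ribière–Polyak hybrids, and $\eta^{-2}+\epsilon^{-2}$ for its Fletcher–Reeves/Dai–Yuan hybrid. Moreover, the last method attains the order $\epsilon^{-2}$ almost surely on every strictly convex quadratic, provided that the initial gradient is nonzero and not an eigenvector and that the steps fall slightly short of the exact ones by independent random fractions with a common density.

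## 1. Introduction

We study the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$

where $f$ has a Lipschitz continuous gradient $g$. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient method sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$

with step lengths that satisfy the weak Wolfe conditions [1]

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta\le\sigma<1.\tag{3}$$

The strong Wolfe conditions require in addition that $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

Extending a formula of Hager and Zhang [2], Dai [3] considered

$$\beta_k=\frac{g_k^Tv_k}{D_k}-\frac{\theta\|v_k\|^2}{D_k^2}\,g_k^Td_{k-1},\qquad\theta>\frac14,\tag{4}$$

which gives sufficient descent for any vector $v_k$ and any scalar $D_k\ne0$. Nakamura et al. [4] proved $\liminf\|g_k\|=0$ under further hypotheses on $v_k$ and $D_k$. Following an idea of Zhang and Li [5], Liu and Huang [6] took

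$$D_k=\max\{\xi_k,\epsilon\|d_{k-1}\|\},\qquad\epsilon>0,\tag{5}$$

and proved $\lim g_k=0$ for arbitrary scalars $\xi_k$ and bounded $v_k$. They proposed four methods, all with $\theta=2$:

$$\begin{aligned}
&\text{CGM1:}&&v_k=y_{k-1},&&\xi_k=\max\{\|g_{k-1}\|^2,\ d_{k-1}^Ty_{k-1}\},\\
&\text{CGM2:}&&v_k=y_{k-1},&&\xi_k=\max\{\|g_{k-1}\|^2,\ -g_{k-1}^Td_{k-1}\},\\
&\text{CGM3:}&&v_k=g_k,&&\xi_k=\max\{\|g_{k-1}\|^2,\ d_{k-1}^Ty_{k-1}\},\\
&\text{CGM4:}&&v_k=y^*_{k-1},&&\xi_k=\max\{\|g_{k-1}\|^2,\ d_{k-1}^Ty^*_{k-1}\},
\end{aligned}\tag{6}$$

where $y_k^*=y_k+\epsilon\|g_k\|s_k$. CGM3 is a hybrid of the Fletcher–Reeves (FR) and Dai–Yuan (DY) methods, and the other three are of Polak–Ribière–Polyak (PRP) type.

The theorem of [6] holds for every $\epsilon>0$ and treats the four methods alike. Let $L$ be the Lipschitz constant, let $f_0-\inf f\le\Delta$, and let $N$ be the first index with $\|g_N\|\le\eta$. If $\|v_k\|\le M$, the proof in [6] gives

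$$N=O\big((1+M/\epsilon)^4L\Delta\eta^{-2}\big).\tag{7}$$

We ask how far (7) can be improved, and hence how small $\epsilon$ may safely be.

Bounds of order $\eta^{-2}$ are known for gradient-related methods [7] and for conjugate gradient methods with restart tests [8, 9]. This order is essentially sharp for steepest descent [10], and it is optimal for first-order methods when the dimension is unrestricted [11]. These results do not determine the dependence on $\epsilon$. The closest negative results concern unsafeguarded methods. Powell showed that a poor direction persists in the FR method on a two-dimensional quadratic [12], and that the PRP method can cycle on a nonconvex function [13]. Gilbert and Nocedal [14] showed that $|\beta_k|\le c\beta_k^{\rm FR}$ with $c>1$ does not ensure convergence. Recent counterexamples for related methods [15, 16] also use specially constructed objectives.

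We prove that, for $n\ge2$, $\delta\le1/2$, and small $\eta$, the worst-case value of $N$ equals the following quantities up to constant factors, uniformly in $\epsilon>0$:

$$\begin{aligned}
\mathcal N_{\rm gen}&=\frac{L\Delta}{\eta^2}\Big(1+\frac{M^2}{\epsilon^2}\Big)&&\text{for the family (4), (5) with }\|v_k\|\le M,\\
\mathcal N_{\rm FR}&=L\Delta\Big(\frac1{\eta^2}+\frac1{\epsilon^2}\Big)&&\text{for CGM3},\\
\mathcal N_{\rm PRP}&=L\Delta\Big(\frac1{\eta^2}+\frac1{\epsilon\eta}\Big)&&\text{for each of CGM1, CGM2, and CGM4}.
\end{aligned}\tag{8}$$

In particular, each of the four methods has the optimal order $\eta^{-2}$ if and only if $\epsilon/\eta$ is bounded away from zero.

The methods differ even more on convex functions. There the PRP hybrids satisfy a bound independent of $\epsilon$. CGM3 does not: with slightly short random steps, it almost surely needs order $\epsilon^{-2}$ iterations to reach a small tolerance on every strictly convex quadratic, unless $g_0$ is zero or an eigenvector. The reason is that the second term of (4), which guarantees descent, makes the iteration expand a natural measure on its state space. Almost every orbit is therefore driven to directions nearly orthogonal to the gradient.

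Section 2 states the algorithm and proves the upper bounds. Section 3 treats CGM3 on quadratics and then proves all the lower bounds. Section 4 draws conclusions.

## 2. Algorithm and Upper Bounds

We work with the usual problem class of complexity analysis. As in [6], the level sets need not be bounded.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz continuous on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta$.

**Algorithm 2.**

*Step 0.* Fix $\epsilon>0$, $\eta>0$, and $\theta>1/4$. Put $d_0=-g_0$ and $k=0$.

*Step 1.* If $\|g_k\|\le\eta$, return $N=k$. Otherwise take any $\alpha_k>0$ satisfying (3).

*Step 2.* Obtain $x_{k+1}$ and $d_{k+1}$ from (2), (4), and (5). Increase $k$ by one and return to Step 1.

This is the algorithm of [6] with constant $\theta$ and a Euclidean stopping test. The analysis uses the quantities

$$m_k=-\frac{g_k^Td_k}{\|d_k\|},\qquad a_k=\frac{\|v_k\|\,\|d_{k-1}\|}{D_k}\quad(k\ge1),\qquad a_0=0.\tag{9}$$

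The first lemma is the quantitative form of the argument of Wolfe [1] and Zoutendijk [17].

**Lemma 3.** *Under Assumption 1, any iteration with descent directions and steps satisfying (3) obeys*

$$(1-\sigma)\sum_k m_k^2\le\sum_k m_k\|y_k\|\le L\sum_k m_k\|s_k\|\le\frac{L\Delta}{\delta}.\tag{10}$$

*Proof.* The second condition in (3) gives $(1-\sigma)m_k\le d_k^Ty_k/\|d_k\|\le\|y_k\|\le L\|s_k\|$. The first gives $\delta m_k\|s_k\|\le f_k-f_{k+1}$. Summing proves (10). □

The estimates of [6] bound $\|g_k\|/m_k$ by a quadratic function of $a_k$. A linear bound holds, because a large correction term in (4) also increases the descent.

**Lemma 4.** *There is $C_\theta\ge1$, depending only on $\theta$, such that the directions of Algorithm 2 satisfy*

$$m_k\ge\frac{\|g_k\|}{C_\theta(1+a_k)}.\tag{11}$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, put $u=g_k/\|g_k\|$, $p=d_{k-1}/\|d_{k-1}\|$, and $\tau=a_ku^Tp$. Write $u^Tv_k=t\|v_k\|$ with $|t|\le1$. Then

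$$\frac{d_k}{\|g_k\|}=-u+a_k(t-\theta\tau)p,\qquad-\frac{g_k^Td_k}{\|g_k\|^2}=1-t\tau+\theta\tau^2\ge c_\theta(1+|\tau|),$$

where $c_\theta=\min_{\tau\ge0}(1-\tau+\theta\tau^2)/(1+\tau)$ lies in $(0,1]$ because $\theta>1/4$. Also $\|d_k\|/\|g_k\|\le1+a_k(1+\theta|\tau|)$. Dividing gives (11) with $C_\theta=\max\{1,\theta\}/c_\theta$. □

**Theorem 5.** *Let Assumption 1 hold. There is a constant $C$, depending only on $\delta$, $\sigma$, and $\theta$, such that Algorithm 2 satisfies the following bounds.*

(a) *If $\|v_k\|\le M$ for all $k$, then $N\le C\mathcal N_{\rm gen}$.*

(b) *For CGM3, $N\le C\mathcal N_{\rm FR}$.*

(c) *For CGM1, CGM2, and CGM4, $N\le C\mathcal N_{\rm PRP}$.*

(d) *For CGM1, CGM2, and CGM4 with convex $f$, $N\le CL\Delta/\eta^2$ for every $\epsilon>0$.*

*Proof.* It suffices to bound each positive integer $K\le N$. For $k<K$ we have $\|g_k\|>\eta$.

(a) Here $a_k\le M/\epsilon$, so $1/m_k\le C_\theta(1+M/\epsilon)/\eta$. Apply (10).

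(b) Here $a_k\le\|g_k\|/\epsilon$, so $1/m_k\le C_\theta(1/\eta+1/\epsilon)$. Apply (10).

(c) For all three methods, (3) gives $D_k\ge(1-\sigma)m_{k-1}\|d_{k-1}\|$. For CGM4 we also have $D_k\ge d_{k-1}^Ty_{k-1}^*\ge\|y_{k-1}^*-y_{k-1}\|\,\|d_{k-1}\|$. Hence, in all three cases,

$$a_k\le1+\frac{\|y_{k-1}\|\,\|d_{k-1}\|}{D_k}\le1+\frac{\|y_{k-1}\|}{\max\{\epsilon,(1-\sigma)m_{k-1}\}}.\tag{12}$$

Put $Z_{-1}=\epsilon$ and $Z_k=\max\{\|y_k\|,\epsilon\}$. Then $1+a_k\le3Z_{k-1}/\epsilon$, and so

$$m_k\ge\frac{\epsilon\eta}{3C_\theta Z_{k-1}},\qquad0\le k<K.$$

The ratios $Z_k/Z_{k-1}$, $0\le k<K$, have product at least one. By the arithmetic–geometric mean inequality, their sum is at least $K$.

If $\|y_k\|\ge\epsilon$, the $k$th ratio is at most $3C_\theta m_k\|y_k\|/(\epsilon\eta)$. By (10), these ratios contribute $O(L\Delta/(\epsilon\eta))$ to the sum.

If $\|y_k\|<\epsilon$, the ratio is at most one, and either $k=K-1$ or $m_{k+1}\ge\eta/(3C_\theta)$. Since $m_0>\eta$, the number of such $k$ is at most the number of $j<K$ with $m_j\ge\eta/(3C_\theta)$. By (10), this number is $O(L\Delta/\eta^2)$.

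(d) For convex $f$ we have $f_{k+1}\ge f_k+g_k^Ts_k+\|y_k\|^2/(2L)$ [18, Theorem 2.1.5]. Thus $\|y_k\|^2\le2Lm_k\|s_k\|$, and $\sum\|y_k\|^2\le2L\Delta/\delta$.

Put $\bar m=\eta/(4C_\theta)$, $\tilde m_k=\min\{m_k,\bar m\}$, and $\tilde m_{-1}=\bar m$. As in (c),

$$K\le\sum_{k<K}(\tilde m_{k-1}/\tilde m_k)^2.$$

The terms with $m_k\ge\bar m$ are at most one, and by (10) there are $O(L\Delta/\eta^2)$ of them. If $m_k<\bar m$, then $k\ge1$, and (11) and (12) give

$$\frac{\eta}{2m_k}\le\frac\eta{m_k}-2C_\theta\le\frac{C_\theta\|y_{k-1}\|}{(1-\sigma)m_{k-1}}.$$

Therefore $\tilde m_{k-1}/\tilde m_k\le2C_\theta\|y_{k-1}\|/((1-\sigma)\eta)$. These terms also contribute $O(L\Delta/\eta^2)$. □

## 3. Examples and Lower Bounds

We begin with CGM3 on a quadratic. Let $H$ be symmetric positive definite, with extreme eigenvalues $\mu\le L$, and put $\kappa=L/\mu$. Fix $0<\rho_-<\rho_+<1/2$. Starting from $x_0\ne0$ and ignoring the stopping test, take

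$$f(x)=\frac12x^THx,\qquad\alpha_k=(1-\rho_k)\frac{-g_k^Td_k}{d_k^THd_k},\qquad\rho_k\in[\rho_-,\rho_+].\tag{13}$$

Each step falls short of the exact one by the fraction $\rho_k$, and the interval $[\rho_-,\rho_+]$ may be arbitrarily narrow and arbitrarily close to zero. We have

$$g_{k+1}^Td_k=\rho_kg_k^Td_k,\qquad f_k-f_{k+1}=-\frac{1+\rho_k}2\alpha_kg_k^Td_k\le\frac{m_k^2}{2\mu}.\tag{14}$$

Hence no $g_k$ vanishes, and the strong Wolfe conditions hold whenever $\delta\le1/2$ and $\rho_+\le\sigma$. In this setting we also allow $\epsilon=0$.

As in the analysis of Dai and Yuan [19], we normalize the direction by putting $z_k=d_k/(-g_k^Td_k)$. Then $\|z_k\|=1/m_k$, and $(g_k,z_k)$ lies on

$$\Sigma=\{(g,z)\in\mathbb R^n\times\mathbb R^n:g^Tz=-1\}.$$

For $\rho>0$ and real $w$, define $G_{\rho,w}(g,z)=(g^+,z^+)$ by

$$g^+=g+(1-\rho)\frac{Hz}{z^THz},\qquad z^+=\frac{(w+2\rho)z-w^2g^+/\|g^+\|^2}{w^2+\rho w+2\rho^2}.\tag{15}$$

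On $\Sigma$ we have $z^Tg^+=-\rho$. It follows that $G_{\rho,w}$ is smooth near $\Sigma$ and maps $\Sigma$ into itself. For $w>0$ put

$$q(\rho,w)=\frac{w^2+\rho w+2\rho^2}{w+2\rho}=1-\frac{(w+\rho)(1-w)+\rho(1-2\rho)}{w+2\rho}.$$

The second expression shows that

$$q(\rho,w)\le\bar q:=1-\tfrac12\rho_-(1-2\rho_+)<1\qquad(\rho_-\le\rho\le\rho_+,\ 0<w\le1).\tag{16}$$

**Lemma 6.** *Apply CGM3 with $\epsilon\ge0$ to (13). Then $(g_{k+1},z_{k+1})=G_{\rho_k,w_k}(g_k,z_k)$, where $r_0=1$ and*

$$w_k=\max\Big\{\frac1{r_k},\,1-\rho_k,\,\frac\epsilon{m_k}\Big\},\qquad r_{k+1}=1+\frac{\rho_k}{w_k}+\frac{2\rho_k^2}{w_k^2}.\tag{17}$$

*Moreover,*

$$m_{k+1}\le\max\{\bar qm_k,\epsilon\}.\tag{18}$$

*Proof.* Define $r_k=-g_k^Td_k/\|g_k\|^2$ and $w_k=D_{k+1}/(-g_k^Td_k)$. The formula for $w_k$ follows from (5), (6), and (14). With $\tau=\rho_k/w_k$, formula (4) gives

$$d_{k+1}=-g_{k+1}+\|g_{k+1}\|^2\,\frac{1+2\tau}{w_k}\,z_k.$$

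Since $g_{k+1}^Tz_k=-\rho_k$, we obtain $r_{k+1}=1+\tau+2\tau^2$. Dividing $d_{k+1}$ by $r_{k+1}\|g_{k+1}\|^2$ gives the second formula in (15). The first is $g_{k+1}=g_k+\alpha_kHd_k$.

The vectors $z_k$ and $-g_{k+1}$ have positive inner product, so (15) implies $m_{k+1}\le q(\rho_k,w_k)m_k$. Note also that $r_k\ge1$. If $m_k\ge\epsilon$, then $w_k\le1$ and (16) applies. If $m_k<\epsilon$, then $w_k=\epsilon/m_k>1$ and $\tau<1/2$. In that case

$$q(\rho_k,w_k)=w_k\frac{1+\tau+2\tau^2}{1+2\tau}\le w_k,$$

which gives $m_{k+1}\le\epsilon$. □

When $\epsilon=0$, the numbers $w_k$ depend only on the sequence $\{\rho_k\}$ and not on the state. We can therefore follow the evolution of whole sets of states. On $\Sigma$ define

$$T(g,z)=\|g\wedge z\|=\sqrt{\|g\|^2\|z\|^2-1},$$

which is the tangent of the angle between $-g$ and $z$. Let $\nu$ be the smooth measure on $\Sigma$ determined by $d(g^Tz)\wedge\nu=dg\,dz$. Equivalently, $\nu$ is surface measure divided by the norm of the gradient of $g^Tz$. The scalings $(g,z)\mapsto(tg,z/t)$, $t>0$, preserve $\Sigma$, $T$, and $\nu$, and they commute with every $G_{\rho,w}$.

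Phase-space volume has been used to study momentum methods, where it contracts [20]. Here it expands.

**Lemma 7.** *Let $n\ge2$ and $T_*>0$. Fix a sequence of maps $G_{\rho_j,w_j}$ with parameters as in (16). Let $B$ be the set of points of $\Sigma$ whose entire orbit under these maps satisfies $T\le T_*$. Then $B$ is closed and invariant under the scalings, and $\nu(B)=0$.*

*Proof.* Only the last assertion needs proof. Write $q=q(\rho,w)$. The map (15) first translates $g$ by a function of $z$. It then multiplies $z$ by $1/q$ and translates it by a function of $g^+$. Hence it is injective, and its Jacobian determinant in $\mathbb R^{2n}$ is $q^{-n}$. Near $\Sigma$, direct calculation gives

$$(g^+)^Tz^++1=(g^Tz+1)/q.$$

The map therefore multiplies $\nu$ by $q^{-(n-1)}\ge\bar q^{-(n-1)}$.

At a point of $\Sigma$ with $T\le T_*$ we have

$$\frac{\rho_-\|g\|}{\sqrt{1+T_*^2}}\le\frac{\rho}{\|z\|}\le\|g^+\|\le\|g\|+\frac\kappa{\|z\|}\le(1+\kappa)\|g\|.$$

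Choose $A>1$ so that these bounds imply $A^{-1}\le\|g^+\|/\|g\|\le A$. Let $\Sigma_1$ be the compact part of $\Sigma$ on which $T\le T_*$ and $1\le\|g\|\le A$. After $j$ steps, the image of $B\cap\Sigma_1$ lies in a union of $2j+1$ scaled copies of $\Sigma_1$. Thus

$$\nu(B\cap\Sigma_1)\le(2j+1)\,\bar q^{(n-1)j}\,\nu(\Sigma_1)\longrightarrow0.$$

Countably many scaled copies of $B\cap\Sigma_1$ cover $B$. □

Lemma 7 is not enough by itself, because the initial states, for which $d_0=-g_0$, also form a null set. We need to show that finitely many step errors spread a single state in all directions. Put $F_\rho=G_{\rho,1-\rho}$ for $\rho>0$, and note that $F_1$ is the identity. The next proof follows the Lie-algebraic approach to accessibility in control theory [21], although it uses no theorem from that work.

**Lemma 8.** *Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct positive entries. Let $\zeta=(g,z)\in\Sigma$ satisfy $(g^{(i)},z^{(i)})\ne(0,0)$ for every coordinate $i$. If $B\subset\Sigma$ is a $\nu$-null Borel set invariant under the scalings, then*

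$$F_{\rho_{2n}}\circ\dots\circ F_{\rho_1}(\zeta)\notin B$$

*for Lebesgue almost every $(\rho_1,\dots,\rho_{2n})\in(0,\infty)^{2n}$.*

*Proof.* Let $\Omega_j$ be the set of points reached from $\zeta$ by $j$ maps $F_\rho$. Define a rational map $\Phi_j:(0,\infty)^{j+2}\to\mathbb R^{2n}$ by

$$\Phi_j(t,t',\rho_1,\dots,\rho_j)=(tg,t'z),\qquad\text{where }(g,z)=F_{\rho_j}\circ\dots\circ F_{\rho_1}(\zeta).$$

Let $I_j$ be the ideal of real polynomials $P(g,z)$ with $P\circ\Phi_j=0$. It is prime, because the quotient ring embeds in a field of rational functions. It is spanned by the polynomials that vanish on $\Omega_j$ and are bihomogeneous, that is, homogeneous in $g$ and in $z$ separately.

Since $F_1$ is the identity, $I_{j+1}\subset I_j$. A chain of prime ideals in a polynomial ring in $2n$ variables has at most $2n$ strict inclusions. Hence $I_j=I_{j+1}=:I$ for some $j\le2n$. We show that $I=0$.

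Consider the differential operators

$$X_i=z^{(i)}\frac{\partial}{\partial g^{(i)}},\qquad Y_i=g^{(i)}\frac{\partial}{\partial z^{(i)}},\qquad X=\sum_i\lambda_iX_i,\qquad Y=\sum_iY_i,$$

all of which map bihomogeneous polynomials to bihomogeneous polynomials. Let $P\in I$ be bihomogeneous and let $(g,z)\in\Omega_j$. Since $P$ vanishes on $\Omega_{j+1}$, formula (15) with $\rho=1-h$ and $w=h$ gives, for small $|h|$,

$$P(g_h,z-\tau_hg_h)=0,\qquad g_h=g+\frac{hHz}{z^THz},\qquad\tau_h=\frac{h^2}{(2-h)\|g_h\|^2}.\tag{19}$$

Differentiating at $h=0$ gives $(XP)(g,z)=0$. Thus $XI\subset I$. All the polynomials $X^lP$ then vanish on $\Omega_j$, and Taylor's formula gives $P(g_h,z)=0$ for all $h$. Equation (19) now reads

$$-\tau_h(YP)(g_h,z)+O(\tau_h^2)=0.$$

Dividing by $\tau_h$ and letting $h\to0$ gives $(YP)(g,z)=0$. Thus $YI\subset I$.

The operators that preserve $I$ are closed under linear combinations and commutators, and

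$$[[X,Y],X_i]=2\lambda_iX_i,\qquad[[X,Y],Y_i]=-2\lambda_iY_i.$$

Hence $\sum_i\lambda_i^{l+1}X_i$ and $\sum_i\lambda_i^lY_i$ preserve $I$ for all $l\ge0$. Inverting Vandermonde matrices shows that each $X_i$ and each $Y_i$ preserves $I$.

By Taylor's formula, the real zero set of $I$ is therefore invariant under both families of coordinate shears in each plane $(g^{(i)},z^{(i)})$. These shears generate $SL_2(\mathbb R)^n$. The zero set contains $\zeta$, so it contains the dense orbit $(\mathbb R^2\setminus\{0\})^n$. Thus $I=0$, and consequently $I_{2n}=0$.

The $2n$ components of $\Phi_{2n}$ are thus algebraically independent. By the Jacobian criterion for rational functions, $\Phi_{2n}$ has rank $2n$ outside a proper algebraic subset, so preimages of null sets are null. By scaling invariance,

$$\{(tg,t'z):(g,z)\in B,\ t,t'>0\}=\{(g,tz):(g,z)\in B,\ t>0\}.$$

This set is null in $\mathbb R^{2n}$, because $((g,z),t)\mapsto(g,tz)$ is a diffeomorphism of $\Sigma\times(0,\infty)$ onto an open set. Its preimage under $\Phi_{2n}$ is therefore null, and Fubini's theorem completes the proof. □

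**Theorem 9.** *Apply CGM3 to (13). For a given sequence $\{\rho_k\}$, let $f_\infty$ be the limit of the function values in the run with $\epsilon=0$.*

(a) *For every $\epsilon>0$, the run with the same $x_0$ and $\{\rho_k\}$ satisfies*

$$f_k\ge f_\infty-2k\epsilon^2/\mu\qquad(k\ge0).\tag{20}$$

*In particular, $N\ge\mu f_\infty/(4\epsilon^2)$ whenever $\eta^2\le\mu f_\infty$.*

(b) *Suppose that $g_0\ne0$ is not an eigenvector of $H$, and that the $\rho_k$ are independent with a common density on $[\rho_-,\rho_+]$. Then $f_\infty>0$ almost surely.*

(c) *Let $H=\operatorname{tridiag}(-1,2,-1)$ and $g_0=e_1$, with $n$ so large that $(n+1)^4\bar q^{\,2n-2}\le2(1-\bar q^{\,2})$. Then $\mu f_\infty\ge(n+1)^{-4}$ for every sequence $\{\rho_k\}$ in $[\rho_-,\rho_+]$.*

*Proof.* (a) Let $K$ be the first index with $m_K<2\epsilon$. For $k<K$ we have $\epsilon/m_k\le1/2<1-\rho_k$, so the safeguard is inactive in (17). The two runs therefore agree up to $x_K$, and $f_K\ge f_\infty$. For $k\ge K$, (18) gives $m_k\le2\epsilon$, and (14) yields (20). If $\eta^2\le\mu f_\infty$, then $f_N\le\|g_N\|^2/(2\mu)\le f_\infty/2$, which gives the bound on $N$.

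(b) Take $\epsilon=0$. The iterates stay in the span of the nonzero projections of $g_0$ onto the eigenspaces of $H$. Restricting to this span, we may assume that $n\ge2$, that $H$ is diagonal with distinct entries, and that no coordinate of $g_0$ vanishes. Each step (15) multiplies each pair $(g^{(i)},z^{(i)})$ by a matrix with determinant $1/q(\rho_k,w_k)\ne0$. Every state of the run therefore satisfies the hypothesis of Lemma 8.

Put $T_k=T(g_k,z_k)$ and $T_*=2\kappa/(1-\bar q)$. We first show that $f_\infty>0$ if some $T_k$ exceeds $T_*$. From (15),

$$g^+\wedge z^+=\frac1{q(\rho,w)}\Big(g\wedge z+(1-\rho)\frac{Hz\wedge z}{z^THz}\Big).$$

So $T_k>T_*$ implies

$$T_{k+1}\ge\frac{T_k-\kappa}{\bar q}\ge\frac{1+\bar q}{2\bar q}\,T_k,$$

and $T_k$ grows geometrically from then on. Since $m_k^2=\|g_k\|^2/(1+T_k^2)$ and $\|g_k\|^2\le2Lf_k$, inequality (14) gives

$$f_{k+1}\ge\Big(1-\frac\kappa{1+T_k^2}\Big)f_k.$$

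These factors are positive when $T_k>T_*$, and their infinite product is positive. Hence $f_\infty>0$.

It remains to show that the event $\{T_k\le T_*\text{ for all }k\}$ has probability zero. Since $w_{k-1}\le1$ and $\rho_{k-1}<1/2$,

$$r_k\ge1+\rho_{k-1}+2\rho_{k-1}^2\ge\frac1{1-\rho_{k-1}}.$$

Thus $w_k=1-\rho_k$ whenever $\rho_k\le\rho_{k-1}$.

For $k\ge1$, let $E_k$ be the event $\rho_{k-1}>\rho_k>\dots>\rho_{k+2n}$. Condition on all the $\rho_j$ except $\rho_k,\dots,\rho_{k+2n-1}$. This fixes $(g_k,z_k)$, and on $E_k$ we have

$$(g_{k+2n},z_{k+2n})=F_{\rho_{k+2n-1}}\circ\dots\circ F_{\rho_k}(g_k,z_k).$$

On $E_k$ we also have $w_{k+2n}=1-\rho_{k+2n}$. By (17), all the maps from step $k+2n$ onward are then determined by the conditioned variables. Let $B$ be the null set that Lemma 7 assigns to these maps. By Lemma 8, the conditional probability that $E_k$ occurs and $(g_{k+2n},z_{k+2n})\in B$ is zero.

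Hence $E_k\cap\{T_j\le T_*\text{ for all }j\}$ has probability zero for each $k$. Each $E_k$ has probability $1/(2n+2)!$, and events on disjoint blocks of indices are independent. Almost surely some $E_k$ occurs, which proves (b).

(c) Take $\epsilon=0$. For $k<n$, the vectors $g_k$ and $d_k$ lie in the span of $e_1,\dots,e_{k+1}$. The last coordinate of $x_{n-1}$ therefore equals that of $x_0=H^{-1}e_1$, which is $1/(n+1)$. Since $x^THx\ge(x^{(n)})^2$, we obtain $f_{n-1}\ge1/(2(n+1)^2)$. Also $\mu=4\sin^2(\pi/(2n+2))\ge4/(n+1)^2$, and $m_k\le\bar q^{\,k}$ by (18). Summing (14) over $k\ge n-1$ gives

$$\mu f_\infty\ge\frac2{(n+1)^4}-\frac{\bar q^{\,2n-2}}{2(1-\bar q^{\,2})}\ge\frac1{(n+1)^4}.\qquad\square$$

Theorems 5(b) and 9 show that, in cases (b) and (c), $N=\Theta(\epsilon^{-2})$ as $\epsilon\to0$ for each sufficiently small fixed $\eta$. They also show that $N=\Theta(\eta^{-2})$ if $\epsilon=\eta\to0$. In case (b) these statements hold almost surely, with constants that depend on the realization. Without the safeguard, even $\liminf\|g_k\|=0$ fails, so the theorem of [4] cannot be extended to this choice of $v_k$ and $\xi_k$.

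The other three methods behave differently under the same step rule. They satisfy $D_k\ge d_{k-1}^Ty_{k-1}\ge\|d_{k-1}\|\,\|y_{k-1}\|/\kappa$, so $a_k\le1+\kappa$ by (12). Since $f_k-f_{k+1}\ge3m_k^2/(8L)$, Lemma 4 gives linear convergence, and $N=O(\log(1/\eta))$ uniformly in $\epsilon$.

For the remaining lower bounds we prescribe a run and then fit a function to it, as in [10, 13]. We use the following case of Whitney's extension theorem [22, Chapter VI, Theorem 4]. There is an absolute constant $W\ge1$ with this property. Suppose that finitely many points $x_i\in\mathbb R^2$, numbers $f_i$, and vectors $g_i$ satisfy, for all $i,j$,

$$\begin{gathered}|f_i|\le A,\qquad\|g_i\|\le A,\qquad\|g_i-g_j\|\le A\|x_i-x_j\|,\\|f_i-f_j-g_j^T(x_i-x_j)|\le A\|x_i-x_j\|^2.\end{gathered}\tag{21}$$

Then these are the values and gradients of a function on $\mathbb R^2$ with $|f|\le WA$ and $WA$-Lipschitz gradient. Put $c_0=1/(2W)$.

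**Lemma 10.** *Let $x_0,\dots,x_K$ and $g_0,\dots,g_K$ lie in $\mathbb R^2$. Suppose that every $s_k$ has nonnegative coordinates, that $g_k^Ts_k<0$, and that*

$$\|g_k\|^2\le c_0^2L\Delta,\qquad\|y_k\|\le c_0L\|s_k\|,\qquad-\sum_{k<K}g_k^Ts_k\le c_0\Delta.\tag{22}$$

*Then some $f$ satisfying Assumption 1 has $g(x_k)=g_k$ for $k\le K$ and $f(x_{k+1})-f(x_k)=g_k^Ts_k$ for $k<K$.*

*Proof.* After rescaling $x$ and $f$ we may assume $L=\Delta=1$. Put $f_i=\sum_{k<i}g_k^Ts_k$. Let $\Lambda$ be the length of the polygon between $x_i$ and $x_j$. The steps have nonnegative coordinates, so $\Lambda\le\sqrt2\|x_i-x_j\|$. For every $k$ between $i$ and $j$ we have $\|g_k-g_j\|\le c_0\Lambda$. Summing over the steps between the two points gives

$$|f_i-f_j-g_j^T(x_i-x_j)|=\Big|\sum_k(g_k-g_j)^Ts_k\Big|\le c_0\Lambda^2.$$

Thus (21) holds with $A=2c_0=1/W$. The extension has $f(x_0)=0$, $|f|\le1$, and $1$-Lipschitz gradient. □

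**Theorem 11.** *There is $c>0$, depending only on $\sigma$, with the following property. Let $\epsilon>0$ and $\eta^2\le cL\Delta$. In each case below there are a problem in $\mathbb R^2$ satisfying Assumption 1 and a run of Algorithm 2 with strong Wolfe steps for which the stated bound holds.*

(a) *For $v_k=Mg_k/\|g_k\|$ and $\xi_k=0$, with any $M>0$ and $\theta>1/4$, $N\ge c\mathcal N_{\rm gen}$.*

(b) *For CGM3 with $\delta\le1/2$, $N\ge c\mathcal N_{\rm FR}$.*

(c) *For CGM1 and CGM2, $N\ge c\mathcal N_{\rm PRP}$. The same holds for CGM4 if also $\eta^2\le cL$.*

*Proof.* Put $\gamma=2\eta$, and take $c$ small enough that $20\gamma^2\le c_0^2L\Delta$. Let $J$ be the counterclockwise rotation by $\pi/2$, and let $p_k=d_k/\|d_k\|$. For signs $\varsigma_k=\pm1$ to be chosen, prescribe

$$g_0=-\gamma e_1,\qquad g_k=-\varsigma_k\gamma Jp_{k-1}\quad(k\ge1).\tag{23}$$

Then $g_k^Td_{k-1}=0$, and (2) and (4) give

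$$d_k=\gamma(\varsigma_kJp_{k-1}+b_kp_{k-1}),\qquad b_k=\frac{g_k^Tv_k\,\|d_{k-1}\|}{\gamma D_k}.$$

In all the cases below $b_k>0$. Write $b_k=\cot\phi_k$ with $0<\phi_k<\pi/2$, and put $\phi_0=\pi/2$. Then $p_k$ is $p_{k-1}$ rotated by the angle $\varsigma_k\phi_k$, and

$$-g_k^Td_k=d_k^Ty_k=\gamma^2,\qquad m_k=\gamma^2/\|d_k\|=\gamma\sin\phi_k.\tag{24}$$

We will choose the lengths $\|s_k\|$ so that Lemma 10 applies up to some index $K$. The resulting steps satisfy the strong Wolfe conditions for all $\delta$ and $\sigma$. Since $\|g_k\|=2\eta$ for $k\le K$, any continuation of the run has $N\ge K+1$.

(a) Here $\phi_k=\phi$ for $k\ge1$, where $\cot\phi=M/\epsilon$. Let $Q=\lfloor\pi/(2\phi)\rfloor\ge\pi/(4\phi)$. Take the signs in alternating blocks of length $Q$, starting with $+1$. Every $p_k$ then lies in the first quadrant. Put $\|s_k\|=\|y_k\|/(c_0L)$, which is positive by (24).

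We always have $\|y_k\|\le2\gamma$. If $k$ is not a multiple of $Q$, then $\|y_k\|=\gamma\|p_k-p_{k-1}\|\le\gamma\phi$. Using $\phi\le(\pi/2)\sin\phi$, we obtain

$$\sum_{k<K}m_k\|y_k\|\le2\gamma^2+\gamma^2\phi\Big(K\phi+\frac{2K}Q\Big)\le\gamma^2(2+10K\sin^2\phi).$$

So (22) holds with $K=\lfloor c_0^2L\Delta/(20\gamma^2\sin^2\phi)\rfloor$. Since $1/\sin^2\phi=1+M^2/\epsilon^2$, this proves (a).

(b) and (c). It suffices to give an example for each of the two terms in the bound. For all four methods, take $\varsigma_k=(-1)^{k+1}$ and $\|s_k\|=\ell:=2\gamma/(c_0L)$. Then $g_{k+1}^Tg_k=-\gamma^2\cos\phi_k$ and $g_{k+1}^Ty_k^*=g_{k+1}^Ty_k$. By (6) and (24),

$$\gamma\tan\phi_{k+1}=\frac{\max\{\gamma\sin\phi_k+\omega\epsilon,\ \epsilon\}}{1+\chi\cos\phi_k}.\tag{25}$$

Here $\chi=0$ for CGM3 and $\chi=1$ otherwise, while $\omega=\gamma\ell$ for CGM4 and $\omega=0$ otherwise. For CGM4, taking $c\le c_0/8$ ensures $\omega\le1$.

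The right side of (25) is nondecreasing in $\phi_k$, and $\phi_1<\phi_0$. Hence $\{\phi_k\}$ is nonincreasing. The polar angle of $p_k$ is the alternating sum $\phi_1-\phi_2+\dots\pm\phi_k$, which lies in $[0,\pi/2]$. Lemma 10 therefore applies whenever

$$2\gamma\sum_{k<K}m_k\le c_0^2L\Delta.\tag{26}$$

Since $m_k\le\gamma$, we may take $K=\lfloor c_0^2L\Delta/(2\gamma^2)\rfloor$. This gives the term $L\Delta/\eta^2$ for all four methods.

For the second term in (c) we may assume $\epsilon\le\gamma$, since otherwise the first term dominates. Then $\tan\phi_1\le2$, so $\cos\phi_k\ge1/\sqrt5>1/3$ for $k\ge1$. By (25),

$$m_{k+1}\le\tfrac34(m_k+\epsilon)\qquad(k\ge1).$$

It follows that $\sum_{k<K}m_k\le5\gamma+3K\epsilon$. Thus (26) holds with $K=\lfloor c_0^2L\Delta/(12\gamma\epsilon)\rfloor$, which proves (c).

For the second term in (b), apply Theorem 9(b) with $H=\operatorname{diag}(1,1/2)$, $x_0=(1,\sqrt2)^T$, and $[\rho_-,\rho_+]=[\sigma/8,\sigma/4]$. Fix one sequence $\{\rho_k\}$ for which $c_1:=f_\infty>0$. This choice depends only on $\sigma$. Now multiply $H$ by $L$ and $x_0$ by $\sqrt{\Delta/L}$. The run with $\epsilon=0$ is simply rescaled, so $f_0=\Delta$, $f_\infty=c_1\Delta$, and $\mu=L/2$. Theorem 9(a) gives $N\ge c_1L\Delta/(8\epsilon^2)$ whenever $\eta^2\le c_1L\Delta/2$. By (14), the steps satisfy the strong Wolfe conditions. □

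Adding variables on which $f$ does not depend extends Theorem 11 to every $n\ge2$. Theorems 5 and 11 together establish (8).

## 4. Conclusions

For $\delta\le1/2$ and small tolerances, the bound implicit in [6] can be improved to the orders (8) and no further. The safeguard is thus a parameter of the complexity, and a constant multiple of the tolerance is the smallest choice that preserves the order $\eta^{-2}$. For smaller safeguards the three PRP hybrids have a better worst case than CGM3. This agrees with the ranking in the experiments of [6], although we do not claim that the mechanism of Theorem 9 caused those observations.

Some questions are not settled here. The level sets in the PRP examples grow as $\epsilon\to0$, and a fixed bound on their diameter might improve $\mathcal N_{\rm PRP}$. Theorem 9 requires short steps, so it does not apply to line searches that are exact on quadratics. Its part (b) gives no estimate of $f_\infty$, which may be very small. Finally, for a constant relaxation factor we have proved stalling only for the quadratics of part (c), and it would be interesting to know whether it occurs from almost every starting point whenever $H$ is not a multiple of the identity.
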